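\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\ib}{\breve{\beta}}
\newcommand{\tp}{\tilde{\pi}}

\title{Doubly Robust Thompson Sampling with Linear Payoffs:\\ A Counterexample and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly Robust Thompson Sampling (\texttt{DRTS}) imputes the rewards of unchosen arms and redraws any action whose probability is small.
The main theorem of \citet{kkp} states that its regret is $\tilde O(\phi^{-2}\sqrt T)$ for every bounded imputation estimator, where $\phi^2$ is the smallest eigenvalue of the average second moment of the contexts.
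We set out to simplify the proof and found that the theorem is false as stated.
On an instance with ten arms in two dimensions that meets all its hypotheses, \texttt{DRTS} plays the worst arm in every round with high probability.
We prove instead that, for the same algorithm and hypotheses, the stated bound holds after adding one term, which measures the imputation error on the rejected arms.
On our instance this term is sharp up to a factor of $12$.
The proof is self-contained and consists of a Gaussian tail bound, one supermartingale and the Cauchy--Schwarz inequality.
We also give two settings in which the bound holds in its original form.
\end{abstract}

\section{Introduction}

In a linear contextual bandit the learner sees the contexts of all $N$ arms and the reward of only one.
The doubly robust (DR) method supplies an unbiased pseudo-reward for every arm, so that all contexts can enter the regression.
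Pseudo-rewards involve inverse selection probabilities, and \texttt{DRTS} \citep{kkp} keeps these bounded by resampling unlikely actions.

Theorem 1 of that paper, which we call the \emph{published theorem}, makes the following claim.
Under Assumptions 1--4 below, if the imputation estimator stays within distance $b$ of the true parameter, then with probability at least $1-2\delta$ the cumulative regret satisfies
\begin{equation}\label{eq:claim}
R(T)\le 2+\frac{4C_{b,\sigma}}{\phi^2}\sqrt{TL_T}+\frac{2\sqrt{2T}}{\phi\sqrt N},
\qquad L_T:=\log\frac{12T^2}{\delta}.
\end{equation}
Here $C_{b,\sigma}$ depends only on $b$ and the noise level $\sigma$.

This claim cannot be proved at full strength, because it is false.
The pseudo-reward of a rejected arm is unbiased only through the rare event that resampling fails and the arm is played.
On a typical run this never happens, and the pseudo-reward is just the imputed value.
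The same observation gives a short analysis.
If the estimation error is split according to whether an arm is acceptable or rejected, the first part is a light-tailed martingale and the second part needs no probabilistic argument.

Our contributions are the following.
\begin{itemize}
\item We disprove the published theorem (Theorem~\ref{thm:counter}). The example covers the ridge imputation recommended by its authors and all exploration, regularization and threshold parameters.
\item We prove \eqref{eq:claim} with one additional term, keeping the algorithm, the hypotheses and the confidence level (Theorem~\ref{thm:regret}). The proof dispenses with super-unsaturated arms, the reduction of martingales to $\mathbb R^2$, separate vector and matrix concentration lemmas, and truncation.
\item We recover \eqref{eq:claim} when the learner may observe a uniformly drawn arm. Under bandit feedback we recover it, with a constant depending on a coverage parameter, for a least squares imputation (Corollary~\ref{cor:recover}).
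\end{itemize}
Proofs not given in the main text are in the appendices.

\section{Related works}

\citet{ag} and \citet{al} bound the regret of linear Thompson Sampling by $\tilde O(d^{3/2}\sqrt T)$ in dimension $d$.
\citet{kkp} designed \texttt{DRTS} to save a factor of $\sqrt d$ when $\phi^{-2}=O(d)$, and theirs is the closest work to ours.
The algorithm, the additive regret decomposition and the use of a regularizer of order $\sqrt t$ to control the Gram matrix are due to them.
Their arXiv version notes that a truncation lemma used in the proof is false, and proposes an adjustment meant to preserve the theorem.
Our example also applies after that adjustment (Appendix~\ref{app:gap}).
\citet{klp} and \citet{kim25} quote the bound and develop related resampling schemes.
We know of no earlier counterexample to the published theorem itself.

The mechanism behind the example has precedents.
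In off-policy learning, \citet{ssj} show that imputing the rewards of unsupported actions leaves a bias equal to the model error on those actions.
Resampling has the same effect although the selection probabilities remain positive.
It also makes \texttt{DRTS} nearly greedy.
Greedy algorithms can have linear regret \citep{sxz}, and they succeed when the contexts are diverse enough \citep{kannan,bbk,oiz}.
Our coverage condition \eqref{eq:coverage} is of the kind used in those positive results.

Dimension-free concentration for vector martingales is classical \citep{pinelis,jn}.
Lemma~\ref{lem:mart} is a variant of the Euclidean case of Theorem 2.1 in \citet{jn}, and we include a direct proof.
The only martingale result we quote is Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $1/\epsilon$ with probability at most $\epsilon$ \citep{ville}.

\section{Estimator and algorithm}

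This section recalls the model and the method of \citet{kkp}.

\subsection{Settings and assumptions}

In round $t$, arm $i\in\{1,\dots,N\}$ has context $X_i(t)\in\mathbb R^d$ and reward $Y_i(t)=X_i(t)^\top\beta+\eta_i(t)$.
The history $\cH_t$ consists of the contexts up to round $t$ and the actions and observed rewards up to round $t-1$.
The learner plays $a_t$, and $a_t^*$ maximizes $X_i(t)^\top\beta$.
The cumulative regret is $R(T):=\sum_{t\le T}(X_{a_t^*}(t)-X_{a_t}(t))^\top\beta$.
We write $\eta_t:=\eta_{a_t}(t)$, use $\|\cdot\|$ for the Euclidean norm, and put $\|x\|_A^2:=x^\top Ax$.

\medskip\noindent\textbf{Assumption 1. Boundedness.}
$\|\beta\|\le1$, and $\|X_i(t)\|\le1$ for all $i$ and $t$.

\smallskip\noindent\textbf{Assumption 2. Sub-Gaussian error.}
Given $\cH_t$ and $a_t$, each $\eta_i(t)$ has mean zero, and $\E[e^{u\eta_i(t)}\mid\cH_t,a_t]\le e^{u^2\sigma^2/2}$ for all real $u$. Here $\sigma\ge0$.

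\smallskip\noindent\textbf{Assumption 3. Independent contexts.}
The tuples $(X_1(t),\dots,X_N(t))$ are independent across rounds. Within a round the contexts may be dependent.

\smallskip\noindent\textbf{Assumption 4. Minimum eigenvalue.}
There is $\phi>0$ such that $P_t:=\sum_{i=1}^NX_i(t)X_i(t)^\top$ satisfies $\E P_t\succeq N\phi^2I$ for all $t$.

\subsection{Doubly robust estimator}

Let $\pi_i(t):=\PP(a_t=i\mid\cH_t)$, and let $\ib_t$ be an $\cH_t$-measurable imputation estimator with error $e_t:=\ib_t-\beta$.
With the convention $0/0=0$, the pseudo-rewards are
\begin{equation}\label{eq:pseudo}
Y_i^{DR}(t):=X_i(t)^\top\ib_t+\frac{\mathbb I(a_t=i)}{\pi_i(t)}\bigl(Y_i(t)-X_i(t)^\top\ib_t\bigr).
\end{equation}
For regularization parameters $\lambda_t>0$, $t\ge0$, put
\[
V_t:=\lambda_tI+\sum_{\tau\le t}P_\tau,\qquad
\hb_t:=V_t^{-1}\sum_{\tau\le t}\sum_{i=1}^NX_i(\tau)Y_i^{DR}(\tau).
\]

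\subsection{Algorithm}

Fix $\delta\in(0,1)$, $v>0$ and a threshold $\gamma\in[1/(N+1),1/N)$.
In round $t$, \texttt{DRTS} draws $\tilde\beta_1,\dots,\tilde\beta_N$ independently from $\mathcal N(\hb_{t-1},v^2V_{t-1}^{-1})$.
The arm with the largest score $X_i(t)^\top\tilde\beta_i$ is the candidate.
Let $\tp_i(t)$ be the probability, given $\cH_t$, that the candidate is $i$.
We call the arms in
\[
\Gamma_t:=\{i:\tp_i(t)>\gamma\}
\]
\emph{acceptable} and the others \emph{rejected}.
The algorithm draws up to $M_t$ candidates and plays the first acceptable one, or the last one if none is acceptable.
As prescribed in Appendix A.3 of \citet{kkp}, $M_t$ is large enough that $(1-\gamma)^{M_t}\le\delta/t^2$.

An acceptable first candidate is always played, and $\Gamma_t$ is nonempty because $\gamma<1/N$. Hence
\begin{equation}\label{eq:resample}
\pi_i(t)>\frac1{N+1}\quad(i\in\Gamma_t),\qquad \PP(a_t\notin\Gamma_t\mid\cH_t)\le\frac{\delta}{t^2}.
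\end{equation}
For the upper bounds we use the parameters of the original analysis (its Lemma 2 and Theorem 3):
\begin{equation}\label{eq:tuning}
v=\Bigl(2\log\frac{N}{1-\gamma N}\Bigr)^{-1/2},\qquad \lambda_t=4\sqrt2\,N\sqrt{tL_t}\quad(t\ge1).
\end{equation}

\section{Theoretical results}

Section~\ref{sec:bound} states the counterexample and the corrected bound.
Section~\ref{sec:decomp} reduces the regret of an acceptable arm to the estimation error.
Section~\ref{sec:cumul} bounds that error and completes the proof.

\subsection{A counterexample and a corrected regret bound}\label{sec:bound}

For $s\in(0,1]$, consider the noiseless instance with $d=2$, $N=10$ and
\begin{equation}\label{eq:instance}
X_1(t)=(1,0)^\top,\qquad X_2(t)=\dots=X_{10}(t)=(0,\tfrac13)^\top,\qquad\beta=(0,s)^\top.
\end{equation}
Here $P_t=I$, so Assumptions 1--4 hold with $\phi^2=1/10$ and any $\sigma\ge0$.

\begin{thm}[Linear regret]\label{thm:counter}
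On instance \eqref{eq:instance}, let $\ib_t$ be zero, or a ridge or minimum-norm least squares estimator fitted to the chosen contexts and rewards of earlier rounds.
Then $\|\ib_t-\beta\|\le s$ for all $t$.
Moreover, for every $\delta\le1/2$ and every choice of $v$, $\gamma$ and $(\lambda_t)$, \texttt{DRTS} satisfies
\[
\PP\bigl(R(T)=sT/3\text{ for all }T\bigr)\ge1-\delta.
\]
\end{thm}

Take $s=\min\{b,1\}$, $\delta<1/3$ and $T$ large.
It follows that, for every $b>0$ and $\sigma\ge0$, no constant $C_{b,\sigma}$ makes the published theorem true.
The quantity missing from \eqref{eq:claim} is the cumulative imputation error on the rejected arms,
\[
\cE_T:=\frac1N\sum_{t\le T}\sum_{i\notin\Gamma_t}\bigl(X_i(t)^\top e_t\bigr)^2.
\]

\begin{thm}[Corrected regret bound]\label{thm:regret}
Let Assumptions 1--4 hold, and let $\|\ib_t-\beta\|\le b$ for all $t$, where $b>0$.
With probability at least $1-2\delta$, \texttt{DRTS} with parameters \eqref{eq:tuning} satisfies, for all $T$,
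\begin{equation}\label{eq:main}
R(T)\le2+\frac{4C_{b,\sigma}}{\phi^2}\sqrt{TL_T}+\frac{2\sqrt{2T}}{\phi\sqrt N}+\frac4\phi\sqrt{T\cE_T},
\end{equation}
where $C_{b,\sigma}:=\sqrt8\,(2+3b+4\sigma)$.
\end{thm}

On the event in Theorem~\ref{thm:counter} we have $\cE_T=s^2T/10$, so the last term equals $4sT$ while the regret is $sT/3$.
Its coefficient $4$ therefore cannot be replaced by any number below $1/3$.

Whenever $\cE_T\le c^2\phi^{-2}L_T$, the bound \eqref{eq:main} gives \eqref{eq:claim} with constant $C_{b,\sigma}+c$.
The next result gives two settings in which the original form is restored.
The first uses the decoupled feedback model studied by \citet{ams}.
The second keeps bandit feedback and the algorithm unchanged.

\begin{cor}[The original form]\label{cor:recover}
Under the hypotheses of Theorem~\ref{thm:regret}, each of the following holds with probability at least $1-2\delta$.
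\begin{enumerate}
\item[(i)] Suppose that the learner plays $a_t$ but observes the reward of an independent uniformly drawn arm $o_t$, and uses $o_t$ and $1/N$ in place of $a_t$ and $\pi_i(t)$ in \eqref{eq:pseudo}. Then \eqref{eq:claim} holds for all $T$.
\item[(ii)] Let $\mathcal G_t$ be the data of the first $t$ rounds. Suppose that, for some $\rho\ge1$ and all $t$,
\begin{equation}\label{eq:coverage}
\E[P_t/N\mid\mathcal G_{t-1}]\preceq\rho\,\E[X_{a_t}(t)X_{a_t}(t)^\top\mid\mathcal G_{t-1}].
\end{equation}
Let $\ib_t$ be the projected least squares estimator \eqref{eq:rls}. Then \eqref{eq:claim} holds for all $T$ with constant $C_{2,\sigma}+23\sqrt{\rho(1+\sigma^2)}$.
\end{enumerate}
\end{cor}

Contexts uniform on the unit ball, an example highlighted by \citet{kkp}, satisfy \eqref{eq:coverage} with $\rho=2N^2$ (Appendix~\ref{app:ball}).
For fixed $N$ and $\sigma$, the regret is then $O(d\sqrt{TL_T})$.

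\subsection{Acceptable arms and the regret decomposition}\label{sec:decomp}

To become the candidate, an arm must beat the optimal arm. This one comparison gives the decomposition.

\begin{lem}\label{lem:accept}
With $v$ as in \eqref{eq:tuning}, every $i\in\Gamma_t$ satisfies
\[
(X_{a_t^*}(t)-X_i(t))^\top\beta\le2\|\hb_{t-1}-\beta\|+\sqrt{2/\lambda_{\min}(V_{t-1})}.
\]
\end{lem}

\begin{proof}
Assume $i\ne a_t^*$, and put $x:=X_{a_t^*}(t)-X_i(t)$ and $w:=\sqrt{2/\lambda_{\min}(V_{t-1})}$.
Given $\cH_t$, the score of $a_t^*$ minus the score of $i$ is Gaussian with mean $x^\top\hb_{t-1}$ and variance at most $v^2w^2$.
If this mean exceeded $w$, we would have $\tp_i(t)\le e^{-1/(2v^2)}=(1-\gamma N)/N\le\gamma$, contrary to $i\in\Gamma_t$.
So $x^\top\hb_{t-1}\le w$, and $\|x\|\le2$ gives the claim.
\end{proof}

\subsection{Bounds for the estimation error and the cumulative regret}\label{sec:cumul}

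The next theorem replaces Theorem 3 of \citet{kkp}.

\begin{thm}[Estimation error]\label{thm:est}
Under the hypotheses of Theorem~\ref{thm:regret}, with probability at least $1-1.98\,\delta$, for all $t\ge1$ we have $a_t\in\Gamma_t$, $\lambda_{\min}(V_t)\ge N\phi^2t$, and
\[
\|\hb_t-\beta\|\le\frac1{\sqrt t}\Bigl(\frac{C_{b,\sigma}\sqrt{L_t}}{\phi^2}+\frac{\sqrt{\cE_t}}{\phi}\Bigr).
\]
\end{thm}

Its proof applies the following inequality once to the Gram matrix and once to the pseudo-rewards of the acceptable arms.

\begin{lem}[Dimension-free concentration]\label{lem:mart}
Let $(\xi_t)$ be martingale differences in a Euclidean space with respect to a filtration $(\mathcal F_t)$.
Suppose that $\E[\exp(\|\xi_t\|^2/K^2)\mid\mathcal F_{t-1}]\le e$ for all $t$, where $K>0$.
Then with probability at least $1-\delta/6$,
\[
\Bigl\|\sum_{\tau\le t}\xi_\tau\Bigr\|\le K\sqrt{8tL_t}\qquad\text{for all }t\ge1.
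\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Work on the event of Theorem~\ref{thm:est}. The first round costs at most $2$.
For $1\le t<T$, Lemma~\ref{lem:accept} bounds the regret of round $t+1$ by
\[
\frac1{\sqrt t}\Bigl(\frac{2C_{b,\sigma}\sqrt{L_T}}{\phi^2}+\frac{2\sqrt{\cE_T}}{\phi}+\frac{\sqrt2}{\phi\sqrt N}\Bigr).
\]
Summing with $\sum_{t<T}t^{-1/2}\le2\sqrt T$ gives \eqref{eq:main}.
\end{proof}

\section{Conclusion}

Resampling bounds the inverse probability weights of \texttt{DRTS}, but on a typical run it leaves the imputed rewards of rejected arms uncorrected.
A bounded imputation error therefore does not guarantee sublinear regret.
Treating acceptable and rejected arms separately identifies the missing term and gives a short proof of the corrected bound.

\appendix

\section{Detailed analysis of the counterexample}

\subsection{Proof of Theorem~\ref{thm:counter}}

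Let $A$ be the Gram matrix of the contexts chosen before round $t$.
Since there is no noise, the ridge estimator with penalty $\lambda>0$ has error $-\lambda(A+\lambda I)^{-1}\beta$.
The minimum-norm least squares estimator is an orthogonal projection of $\beta$.
So all three estimators satisfy $\|\ib_t-\beta\|\le\|\beta\|=s$.

Suppose that only arm 1 was played before round $t$.
Then all observed rewards, imputations and pseudo-rewards so far are zero, so $\hb_{t-1}=0$.
Also, $V_{t-1}$ is a multiple of $I$.
Up to a common positive factor, the scores are therefore $Z_1,Z_2/3,\dots,Z_{10}/3$, with $Z_i$ independent standard normal variables.
Put $W:=\max\{0,Z_2,\dots,Z_{10}\}$. Then $\E W^2\le9\,\E\max\{0,Z_2\}^2=9/2$.
The normal density is at most $1/\sqrt{2\pi}$, so
\[
\tp_1(t)\ge\PP(Z_1>W/3)\ge\frac12-\frac{\E W}{3\sqrt{2\pi}}\ge\frac12-\frac1{2\sqrt\pi}>\frac15.
\]
By symmetry, each other arm has $\tp_i(t)<4/45<1/11\le\gamma$. Thus $\Gamma_t=\{1\}$.
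Since $\gamma<1/10$,
\[
\PP(a_t\ne1\mid\cH_t)\le(4/5)^{M_t}\le(1-\gamma)^{2M_t}\le\delta^2/t^4.
\]
Summing over the first round in which another arm is played, the probability that this ever happens is at most $\delta^2\sum_tt^{-4}\le\delta$.
Each play of arm 1 costs $s/3$. \qed

\subsection{The gap in the original argument}\label{app:gap}

Appendix E of \citet{kkp} considers the martingale with increments
\[
\sum_{i=1}^N\Bigl(1-\frac{\mathbb I(a_t=i)}{\pi_i(t)}\Bigr)X_i(t)X_i(t)^\top e_t.
\]
These are bounded as long as resampling succeeds, and a truncation lemma is invoked to conclude that the martingale is $\tilde O(\sqrt t)$ on that event.
Discarding the rare large increments, however, changes the mean.
On the event in Theorem~\ref{thm:counter}, this martingale equals $-t\beta$.

The last appendix of the arXiv version changes the sampling probabilities to $\gamma/2$ for each rejected arm, with the remaining mass shared equally by the acceptable arms.
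If resampling is kept, the proof above applies: arm 1 is the only acceptable arm, it is drawn with probability $1-9\gamma/2>1/5$, and the pseudo-rewards vanish whichever weights are used.
If resampling is dropped, arm 1 is played with conditional probability at least $\gamma/2$ in every round, and the regret is again linear.

\section{Proof of Theorem~\ref{thm:est}}

By \eqref{eq:resample}, $a_t\in\Gamma_t$ for all $t$, except with probability $\delta\sum_tt^{-2}<1.645\,\delta$.
We use Lemma~\ref{lem:mart} twice, without conditioning on this event, so the total failure probability is below $1.645\,\delta+\delta/3<1.98\,\delta$.

\paragraph{The Gram matrix.}
The matrices $P_t-\E P_t$ are independent and centered, with Frobenius norm at most $2N$.
Lemma~\ref{lem:mart} with $K=2N$ bounds the Frobenius norm of $\sum_{\tau\le t}(P_\tau-\E P_\tau)$, and hence its spectral norm, by $2N\sqrt{8tL_t}=\lambda_t$.
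Therefore $V_t\succeq\sum_{\tau\le t}\E P_\tau\succeq N\phi^2tI$.

\paragraph{The acceptable arms.}
Put
\[
\xi_t:=\sum_{i\in\Gamma_t}X_i(t)\bigl(Y_i^{DR}(t)-X_i(t)^\top\beta\bigr)
=\sum_{i\in\Gamma_t}X_i(t)\Bigl(X_i(t)^\top e_t+\frac{\mathbb I(a_t=i)}{\pi_i(t)}\bigl(\eta_t-X_i(t)^\top e_t\bigr)\Bigr).
\]
This vector is $\cH_{t+1}$-measurable. Since $\Gamma_t$ and $e_t$ are $\cH_t$-measurable, $\E[\xi_t\mid\cH_t]=0$.
Whether or not resampling succeeds, \eqref{eq:resample} gives
\[
\|\xi_t\|\le Nb+(N+1)(b+|\eta_t|)\le N(3b+2|\eta_t|).
\]
For $\sigma>0$, take $u=Z/(\sqrt2\sigma)$ in Assumption 2 and average over a standard normal $Z$ to get
\begin{equation}\label{eq:square}
\E[e^{\eta_t^2/(4\sigma^2)}\mid\cH_t,a_t]\le\E e^{Z^2/4}=\sqrt2.
\end{equation}
With $K:=N(3b+4\sigma)$, the ratio $\|\xi_t\|/K$ is at most a fixed convex combination of $1$ and $|\eta_t|/(2\sigma)$.
Convexity of $x\mapsto e^{x^2}$ gives $\E[\exp(\|\xi_t\|^2/K^2)\mid\cH_t]\le e$.
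This also holds for $\sigma=0$, when $\|\xi_t\|\le K$.
Lemma~\ref{lem:mart} now yields
\begin{equation}\label{eq:noise}
\Bigl\|\sum_{\tau\le t}\xi_\tau-\lambda_t\beta\Bigr\|\le(K+2N)\sqrt{8tL_t}=C_{b,\sigma}N\sqrt{tL_t}.
\end{equation}

\paragraph{The rejected arms.}
When no rejected arm is played, $Y_i^{DR}(\tau)=X_i(\tau)^\top\ib_\tau$ for all $i\notin\Gamma_\tau$.
So $u:=\hb_t-\beta$ satisfies
\begin{equation}\label{eq:normal}
V_tu=\Bigl(\sum_{\tau\le t}\xi_\tau-\lambda_t\beta\Bigr)+\sum_{\tau\le t}\sum_{i\notin\Gamma_\tau}X_i(\tau)X_i(\tau)^\top e_\tau.
\end{equation}
Take the inner product with $u$.
By \eqref{eq:noise}, Cauchy--Schwarz and $\sum_{\tau\le t}\sum_i(u^\top X_i(\tau))^2\le\|u\|_{V_t}^2$,
\[
\|u\|_{V_t}^2\le\|u\|\,C_{b,\sigma}N\sqrt{tL_t}+\|u\|_{V_t}\sqrt{N\cE_t}.
\]
Using $\|u\|\le\|u\|_{V_t}/\sqrt{N\phi^2t}$ twice, we conclude that
\[
\|u\|\le\frac{C_{b,\sigma}N\sqrt{tL_t}}{N\phi^2t}+\sqrt{\frac{N\cE_t}{N\phi^2t}},
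\]
which is the stated bound. \qed

\section{Proof of Lemma~\ref{lem:mart}}

Rescale so that $K=1$. Write $S_t:=\sum_{\tau\le t}\xi_\tau$, and let $\E_{t-1}$ denote expectation given $\mathcal F_{t-1}$.
Jensen's inequality gives $\E_{t-1}e^{r\|\xi_t\|^2}\le e^r$ for $0\le r\le1$.
It follows that $\E_{t-1}e^{\langle u,\xi_t\rangle}\le e^{\|u\|^2}$ for every $u$, by the usual argument \citep[Proposition 2.5.2]{ver}:
for $\|u\|\le1$ use $e^x\le x+e^{x^2}$, and for $\|u\|>1$ use $\langle u,\xi_t\rangle\le(\|u\|^2+\|\xi_t\|^2)/2$.

Let $\alpha_t:=1/(8t)$. Expanding the square and applying Cauchy--Schwarz,
\begin{align*}
\E_{t-1}e^{\alpha_t\|S_t\|^2}
&\le e^{\alpha_t\|S_{t-1}\|^2}\bigl(\E_{t-1}e^{4\alpha_t\langle S_{t-1},\xi_t\rangle}\bigr)^{1/2}\bigl(\E_{t-1}e^{2\alpha_t\|\xi_t\|^2}\bigr)^{1/2}\\
&\le\exp\bigl((\alpha_t+8\alpha_t^2)\|S_{t-1}\|^2+\alpha_t\bigr).
\end{align*}
We have $S_0=0$, and $\alpha_t+8\alpha_t^2\le\alpha_{t-1}$ for $t\ge2$.
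So $\exp(\alpha_t\|S_t\|^2-\sum_{\tau\le t}\alpha_\tau)$, with value $1$ at $t=0$, is a supermartingale.
By Ville's inequality, with probability at least $1-\delta/6$ we have
$\|S_t\|^2\le t\,(8\log(6/\delta)+1+\log t)\le8tL_t$ for all $t$. \qed

\section{Proof of Corollary~\ref{cor:recover}}

\subsection{Observing a uniformly drawn arm}

The history now records the arms $o_\tau$ and their rewards.
In the proof of Theorem~\ref{thm:est}, define $\xi_t$ by summing over all arms.
Every inverse probability equals $N$, so $\xi_t$ is centered and obeys the same norm bound, with $\eta_t=\eta_{o_t}(t)$.
The double sum in \eqref{eq:normal} is then absent.
Lemma~\ref{lem:accept} and \eqref{eq:resample} do not depend on how $\hb_{t-1}$ is computed.
Hence \eqref{eq:main} holds without its last term. \qed

\subsection{Bandit feedback with coverage}

Put $x_t:=X_{a_t}(t)$ and $A_t:=I+\sum_{\tau\le t}x_\tau x_\tau^\top$.
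Let $\Pi_t$ be the projection onto the Euclidean unit ball in the norm $\|\cdot\|_{A_t}$, and define
\begin{equation}\label{eq:rls}
\ib_1:=0,\qquad\ib_{t+1}:=\Pi_t\Bigl(\ib_t+A_t^{-1}x_t\bigl(Y_{a_t}(t)-x_t^\top\ib_t\bigr)\Bigr).
\end{equation}
Then $\|e_t\|\le2$. We follow the potential argument for the online Newton step \citep{hak}.

Let $z_t:=x_t^\top e_t$ and $h_t:=x_t^\top A_t^{-1}x_t\le1/2$.
Since $h_t=1-\det A_{t-1}/\det A_t$, we have $\sum_{t\le T}h_t\le\log\det A_T\le d\log(1+T)$.
The projection does not increase the $A_t$-distance to $\beta$, so
\[
\|e_{t+1}\|_{A_t}^2-\|e_t\|_{A_{t-1}}^2\le D_t:=-(1-h_t)z_t^2+2(1-h_t)z_t\eta_t+h_t\eta_t^2.
\]
Telescoping gives $\sum_{t\le T}D_t\ge-\|e_1\|^2\ge-1$.

Set $\theta:=1/(16(1+\sigma^2))$.
By \eqref{eq:square} and Jensen's inequality, $\E[e^{2\theta h_t\eta_t^2}\mid\cH_t,a_t]\le e^{4\theta\sigma^2h_t}$.
Cauchy--Schwarz and Assumption 2 then give
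\[
\E[e^{\theta D_t}\mid\cH_t,a_t]\le\exp\bigl(-\theta z_t^2/2+4\theta^2\sigma^2z_t^2+2\theta\sigma^2h_t\bigr)\le\exp\bigl(-\theta z_t^2/4+2\theta\sigma^2h_t\bigr).
\]
Let $q_t:=e_t^\top P_te_t/N\le4$ and $U_t:=\exp\{\theta(D_t-2\sigma^2h_t+q_t/(16\rho))\}$.
On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Hence
\[
\E[U_t\mid\cH_t,a_t]\le\Bigl(1-\frac{\theta z_t^2}8\Bigr)\Bigl(1+\frac{\theta q_t}{8\rho}\Bigr)\le1+\frac\theta8\Bigl(\frac{q_t}\rho-z_t^2\Bigr).
\]
Since $e_t$ is $\mathcal G_{t-1}$-measurable, \eqref{eq:coverage} yields $\E[U_t\mid\mathcal G_{t-1}]\le1$.
Apply Ville's inequality to $\prod_{t\le T}U_t$. With probability at least $1-\delta/50$, for all $T$,
\[
\cE_T\le\sum_{t\le T}q_t\le16\rho\Bigl(1+2\sigma^2d\log(1+T)+\frac1\theta\log\frac{50}\delta\Bigr)\le528\,\rho(1+\sigma^2)\,dL_T.
\]
The last step uses $\max\{1,2\log(1+T)\}\le L_T$ and $\log(50/\delta)\le2L_T$.
Taking traces in Assumption 4 gives $d\le\phi^{-2}$, and $528<23^2$.
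Substitute this into \eqref{eq:main}, which holds on the event of Theorem~\ref{thm:est}.
The total failure probability is at most $1.98\,\delta+\delta/50=2\delta$. \qed

\subsection{Contexts uniform on the ball}\label{app:ball}

Let the contexts of round $t$ be independent of $\mathcal G_{t-1}$, each uniform on the unit ball, so that $\E P_t/N=I/(d+2)$.
We verify \eqref{eq:coverage} by anti-concentration, a device also used by \citet{lyn}.
For a unit vector $u$, the density of $u^\top X_i(t)$ is at most
\[
\frac{\Gamma(d/2+1)}{\sqrt\pi\,\Gamma((d+1)/2)}\le B:=\sqrt{\frac{d+1}{2\pi}}.
\]
Thus $\PP(\min_i|u^\top X_i(t)|\le y)\le2NBy$. Whatever the selection rule,
\[
\E[(u^\top X_{a_t}(t))^2\mid\mathcal G_{t-1}]\ge\int_0^{1/(2NB)}2y(1-2NBy)\,dy=\frac1{12N^2B^2}\ge\frac1{2N^2(d+2)}.
\]
This is \eqref{eq:coverage} with $\rho=2N^2$.

\section{Limitations}

\begin{enumerate}
\item Theorem~\ref{thm:regret} is weaker than the published theorem, and each part of Corollary~\ref{cor:recover} changes its hypotheses. By Theorem~\ref{thm:counter}, some change is unavoidable.
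\item For contexts uniform on the ball, our bound under bandit feedback carries a factor of $N$. We have not determined whether it can be removed.
\item The counterexample concerns \texttt{DRTS} with at least the prescribed number of resampling attempts. We make no claim about the later algorithms of \citet{klp} and \citet{kim25}.
\end{enumerate}

\end{document}
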